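\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\sP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\lc}{\lambda_{\rm crit}}
\DeclareMathOperator{\ran}{ran}
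\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}\ }

\title{Exact Asymptotics for Large Spikes in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rare loss spikes of stochastic gradient descent are studied for fully connected networks of width $n$ and any fixed depth in the NTK scaling, including ReLU networks with Gaussian initialisation, general data and general mini-batches. In the deflationary part of the catapult phase, the loss is shown to exceed $L$ with probability of exact order $L^{-\vartheta/2}$, for all thresholds up to a multiple of $n$. Under a non-arithmeticity condition, the prefactor converges. The reduction of curvature in shallow homogeneous networks obeys a corresponding power law. For the univariate linear network, a limit law for the final curvature is obtained in both the inflationary and the deflationary regime. These results sharpen and extend the main theorem of Gess and Heydecker, who found the exponent up to an error $o(1)$ for shallow univariate networks.
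\end{abstract}

\section{Introduction}

An over-parametrised network can fit its training data in many ways, and the training algorithm decides which of them is found. At large learning rates, one mechanism behind this choice is the \emph{catapult} \cite{lewkowycz,zhuquad}: the iterates overshoot, the loss grows until the network leaves its linear regime, and training resumes at a lower curvature. Experiments attribute the recurrent loss spikes of stochastic gradient descent (SGD) to the same mechanism \cite{zhucat}.

Gess and Heydecker \cite{GH} developed a theory of these spikes for a network with one hidden layer, one input variable, zero labels and batch size one. They found that sampling noise splits the catapult phase in two. In the \emph{inflationary} regime a spike is typical. In the \emph{deflationary} regime it is a large deviation, whose probability decays only like a power of the width. Their analysis uses closed equations for a scalar prediction and a scalar curvature, and it determines the power up to an error $o(1)$. This leaves the following question:
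\begin{center}
\emph{Exactly how likely is a large spike in a general wide network,\\ and how much curvature does it remove?}
\end{center}

\subsection{Contribution}

For the univariate linear network of width $n$, with initial prediction $\mu_0$ and curvature $\lambda_0$, the deflationary case of \cite[Theorem 1]{GH} states that the loss reaches $L$ with probability
\begin{equation}\label{eq:GH}
(\mu_0^2/L)^{\vartheta/2+o(1)},\qquad \mu_0^2\le L\lesssim n/\log^{2/\beta}n .
\end{equation}
It also bounds from below, again with an error in the exponent, the probability of a curvature reduction within a restricted window. We improve this theorem as follows.
\begin{enumerate}
\item The $o(1)$ and the logarithm are both removed from \eqref{eq:GH}. In the non-arithmetic case the prefactor converges (Theorem \ref{thm:spike}).
\item The same law holds at any fixed depth, for any finite dataset which the network can fit, and for any mini-batch distribution. ReLU networks are covered under Gaussian initialisation, whereas \cite[Theorem 2]{GH} requires an asymmetric one.
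\item For shallow linear and ReLU networks with inputs of any dimension, the curvature falls by more than a small $\epsilon$ with probability of exact order $(n\epsilon)^{-\vartheta/2}$ (Theorem \ref{thm:curv}).
\item In the model of \cite{GH}, the curvature at the end of training has a limit law, in both regimes (Theorem \ref{thm:law}). In the deflationary regime, crossing the whole catapult phase is less likely than a small fixed reduction of curvature only by a constant factor.
\end{enumerate}

\subsection{The Model \& Main Results}

Fix data $(x_i,y_i)\in(\RR^d\setminus\{0\})\times\RR$, $1\le i\le m$. The network has $H\ge1$ hidden layers of width $n$ and parameters $\Theta=(W^1,\dots,W^H,a)$. Its outputs are
\begin{equation}\label{eq:net}
g_i^1=W^1x_i,\qquad g_i^{l+1}=\frac1{\sqrt n}W^{l+1}\varphi(g_i^l),\qquad F_i(\Theta)=\frac1{\sqrt n}\langle a,\varphi(g_i^H)\rangle .
\end{equation}
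The activation $\varphi\not\equiv0$ is Lipschitz. It is differentiable outside a finite set $\cK$, and $\varphi'$ is Lipschitz on each component of $\RR\setminus\cK$. We give $\varphi'$ arbitrary fixed values on $\cK$, and write $J(\Theta)$ for the Jacobian of $F=(F_i)_{i\le m}$ computed by back-propagation.

The batches $B(1),B(2),\dots$ are i.i.d.\ non-empty subsets of $\{1,\dots,m\}$, independent of $\Theta(0)$, and every index is sampled with positive probability. The letter $B$ always denotes a batch of positive probability. Let $D_B$ be the diagonal matrix with entries $\one(i\in B)/|B|$. With the residual $r(t)=F(\Theta(t))-y$, the dynamics and the loss are
\begin{equation}\tag{SGD}\label{eq:SGD}
\Theta(t+1)=\Theta(t)-\eta J(\Theta(t))^\top D_{B(t+1)}r(t),\qquad \ell(t)=\tfrac12\langle r(t),\EE[D_{B(1)}]\,r(t)\rangle .
\end{equation}
To define the limiting neural tangent kernel (NTK) \cite{jacot}, put $\Sigma^1_{ij}=\langle x_i,x_j\rangle$. For $\zeta\sim N(0,\Sigma^l)$, put $\Sigma^{l+1}_{ij}=\EE[\varphi(\zeta_i)\varphi(\zeta_j)]$ and $\dot\Sigma^l_{ij}=\EE[\varphi'(\zeta_i)\varphi'(\zeta_j)]$. The kernel is
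\begin{equation}\label{eq:NTK}
K_{ij}=\sum_{l=1}^{H+1}\Sigma^l_{ij}\prod_{k=l}^H\dot\Sigma^k_{ij}.
\end{equation}

\begin{assumption}\label{hyp}
We work in one of two settings. In each, $\sigma$ denotes the scale of the initial residual.
\begin{enumerate}
\item[\rm(G)] \emph{[Gaussian network]} The entries of $\Theta(0)$ are independent standard Gaussians, $K$ is given by \eqref{eq:NTK}, $y\in\ran K$, and $\sigma:=1$.
\item[\rm(S)] \emph{[Scalar model of \cite{GH}]} Here $H=d=1$, $\varphi(u)=u$, $x_i=s_i$, $y=0$, and $B(t)=\{i(t)\}$ with $\PP(i(t)=i)=p_i$. The initialisation is deterministic. The prediction $\mu=n^{-1/2}\langle a,W^1\rangle$ starts at $\mu_0\neq0$, and the curvature $\lambda=|\Theta|^2/n$ starts at a fixed value $\lambda_0$ with
\[
\lc:=\frac2{\eta\max_is_i^2}<\lambda_0<\frac4{\eta\max_is_i^2}.
\]
We set $K:=\lambda_0ss^\top$ and $\sigma:=|\mu_0|$.
\end{enumerate}
\end{assumption}

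The condition $y\in\ran K$ is automatic if $K$ is invertible. By Proposition \ref{prop:net}, it also holds whenever some network \eqref{eq:net} fits the data.

On $V:=\ran K$, consider the symmetric matrices $A_B$ and their products
\[
A_B:=I-\eta K^{1/2}D_BK^{1/2},\qquad \Pi_t:=A_{B(t)}\cdots A_{B(1)} .
\]
Their Lyapunov exponent and moment Lyapunov function are
\[
G:=\lim_{t\to\infty}\frac1t\EE\log\|\Pi_t\|\in[-\infty,\infty),\qquad \Lambda(\theta):=\lim_{t\to\infty}\frac1t\log\EE\|\Pi_t\|^\theta\quad(\theta>0).
\]
A \emph{product} will mean any finite product of the $A_B$. A subspace is \emph{invariant} if every $A_B$ maps it into itself.

\begin{definition}
The dynamics are \emph{deflationary} if $G<0$ and $\max_B\|A_B\|>1$. In this case $\vartheta$ denotes the unique positive zero of $\Lambda$. The dynamics are \emph{non-arithmetic} if, for every invariant subspace $U$ with $\max_B\|A_B|_U\|>1$, the non-zero norms $\|\Pi|_U\|$ of products $\Pi$ generate a dense subgroup of $(0,\infty)$.
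\end{definition}

In setting (S) we have $G=G(\lambda_0)$, where $G(\lambda):=\sum_ip_i\log|1-\eta\lambda s_i^2|$, and $\vartheta$ solves $\sum_ip_i|1-\eta\lambda_0s_i^2|^\vartheta=1$. These are the log-drift and the exponent of \cite{GH}.

Constants may depend on the data, $H$, $\varphi$, $\eta$, the batch law and $\lambda_0$. They never depend on $n$, $\mu_0$ or the thresholds. We write $\bar r$ for the linearised residual driven by the same batches, so that $\bar r(0)=r(0)$ and $\bar r(t+1)=(I-\eta KD_{B(t+1)})\bar r(t)$.

\begin{theorem}[Spike probabilities]\label{thm:spike}
Under Assumption \ref{hyp}, suppose that the dynamics are deflationary. There are $c,C,\gamma,n_0>0$ such that the following hold for $n\ge n_0$.
\begin{enumerate}[label=\alph*)]
\item \emph{[Exact order]} For all $\sigma^2\le L\le cn$,
\[
c\Big(\frac{\sigma^2}L\Big)^{\vartheta/2}\le\PP\Big(\sup_{t\ge0}\ell(t)>L\Big)\le C\Big(\frac{\sigma^2}L\Big)^{\vartheta/2}.
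\]
\item \emph{[Exact asymptotics]} If the dynamics are non-arithmetic, there is $C_{\rm loss}\in(0,\infty)$ such that
\[
\PP\Big(\sup_{t\ge0}\ell(t)>L\Big)=(C_{\rm loss}+o(1))\Big(\frac{\sigma^2}L\Big)^{\vartheta/2}\qquad\text{as }\frac L{\sigma^2}\to\infty,\ \frac Ln\to0 .
\]
\item \emph{[Linearisation on rare events]} For all $\sigma\le M\le c\sqrt n$,
\[
\PP\Big(\sum_{t\ge0}|r(t)-\bar r(t)|>M\Big)\le C\Big(\frac M{\sqrt n}\Big)^\gamma\Big(\frac\sigma M\Big)^\vartheta .
\]
Moreover, $\Theta(t)$ converges to a zero of the loss with probability at least $1-C(\sigma^2/n)^{\vartheta/2}$.
\end{enumerate}
\end{theorem}

For the second result, let $H=1$ and let $\varphi$ be positively homogeneous, for example linear, ReLU or leaky ReLU. We measure curvature by the average of the NTK diagonal over inputs on the unit sphere, namely
\begin{equation}\label{eq:lambda}
\lambda(\Theta):=\frac{c_\varphi}n\Big(|a|^2+\frac{|W^1|^2}d\Big),\qquad c_\varphi:=\frac{\varphi(1)^2+\varphi(-1)^2}2 .
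\end{equation}
Here $|\cdot|$ is the Euclidean norm of all entries. In setting (S), this is the curvature already defined. Write $\lambda(t)=\lambda(\Theta(t))$.

\begin{theorem}[Curvature reduction]\label{thm:curv}
Under Assumption \ref{hyp}, let $H=1$, let $\varphi$ be positively homogeneous, and let the batch size be one. Suppose that $2<\eta\max_iK_{ii}<4$ and $G<0$. Let $E_\epsilon$ be either of the events
\[
\Big\{\inf_t\lambda(t)<\lambda(0)-\epsilon\Big\},\qquad \big\{\Theta(t)\text{ converges to a zero of the loss, and }\lambda(\infty)<\lambda(0)-\epsilon\big\}.
\]
There are $c,C,n_0>0$ such that, for $n\ge n_0$ and $C\sigma^2/n\le\epsilon\le c$,
\[
c\le\Big(\frac{n\epsilon}{\sigma^2}\Big)^{\vartheta/2}\PP(E_\epsilon)\le C .
\]
If the dynamics are non-arithmetic, the middle expression tends to a constant $C_{\rm curv}\in(0,\infty)$ as $\epsilon\to0$ and $n\epsilon/\sigma^2\to\infty$. The constant is the same for both events.
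\end{theorem}

In the scalar model, $\lambda(t)$ decreases to a limit $\lambda(\infty)$. There we can follow the dynamics through the fully nonlinear part of a spike, and through all later spikes.

\begin{theorem}[Law of the final curvature]\label{thm:law}
In setting {\rm(S)}, suppose that the dynamics are non-arithmetic and that $G(\lambda_0)\notin\{0,-\infty\}$. There is a measure $\nu$ on $[0,\lambda_0)$ which is finite on compact sets, has no atoms, is carried by $\{\lambda:G(\lambda)<0\}$ and satisfies $\nu([0,\lc))>0$, such that the following hold as $|\mu_0|/\sqrt n\to0$.
\begin{enumerate}[label=\alph*)]
\item \emph{[Inflationary Case]} If $G(\lambda_0)>0$, then $\nu$ is a probability measure and $\lambda(\infty)$ converges in law to $\nu$.
\item \emph{[Deflationary Case]} If $G(\lambda_0)<0$, then for every $\lambda\in[0,\lambda_0)$,
\[
\PP(\lambda(\infty)\le\lambda)=\big(\nu([0,\lambda])+o(1)\big)\Big(\frac{|\mu_0|}{\sqrt n}\Big)^{\vartheta}.
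\]
Moreover, $\nu([0,\lambda_0-\epsilon])\sim C_{\rm curv}\,\epsilon^{-\vartheta/2}$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item \textbf{Range and constants.} The range $L\le cn$ is optimal up to the value of $c$, since $\mu(t)^2\le n\lambda_0^2/4$ in setting (S). The constants $C_{\rm loss}$ and $C_{\rm curv}$ are expressed through the linearised dynamics in \eqref{eq:transfer}, and $\nu$ is identified in \eqref{eq:nu}.
\item \textbf{Scope.} The data, the depth and the learning rate are held fixed. We do not treat the boundary case $G=0$. Outside setting (S), we make no claim about the inflationary regime or about thresholds above $cn$.
\end{enumerate}
\end{remark}

\paragraph{Key Challenges of the Proofs.}
With the kernel frozen, $K^{-1/2}r(t)$ is a product of random matrices applied to a vector, and renewal theory predicts the tail $M^{-\vartheta}$ for its maximum. The difficulty is that the kernel moves most on the very event being estimated. Bounding this motion by a fixed small constant shifts the exponent, which is the origin of the $o(1)$ in \eqref{eq:GH}.

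We instead propagate each error by the unperturbed linear dynamics. Suppose that the accumulated residual has reached size $u$. This has probability of order $u^{-\vartheta}$, and the errors then made have size $u(u/\sqrt n)^\alpha$ for some $\alpha>0$. Such an error is amplified to size $M$ with probability of order $(u/M)^\vartheta(u/\sqrt n)^{\alpha\vartheta}$. The product of the two probabilities is $M^{-\vartheta}(u/\sqrt n)^{\alpha\vartheta}$, which is summable over dyadic $u$. Proposition \ref{prop:shadow} turns this count into a contraction estimate in weak $L^\vartheta$.

Theorem \ref{thm:law} meets a second difficulty. A spike may collapse in one step and restart much later, so that $\lambda(\infty)$ need not depend continuously on the state. We show that all discontinuities lie on countably many algebraic curves, and that the limiting spike avoids these curves almost surely.

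\paragraph{Organisation of the Paper.}
Examples and related work conclude this section. Section \ref{sec:prelim} collects estimates for the matrix products, and Section \ref{sec:linear} finds the exact tails of the linearised dynamics. Theorems \ref{thm:spike} and \ref{thm:curv} are proved in Section \ref{sec:defl}, and Theorem \ref{thm:law} in Section \ref{sec:large}. Appendix \ref{app} contains the estimates on Gaussian networks.

\subsection{Examples of the Theorems}

\subsubsection{Two datapoints}
In setting (S), take $(\eta\lambda_0s_1^2,p_1)=(3,\frac25)$ and $(\eta\lambda_0s_2^2,p_2)=(\frac23,\frac35)$. The multipliers have moduli $2$ and $\frac13$, so the dynamics are non-arithmetic and $\vartheta=1$. Full-batch descent has no catapult, because $\eta\lambda_0\sum_ip_is_i^2=\frac85<2$. Since $\lc=\frac23\lambda_0$, Theorem \ref{thm:law} shows that SGD loses more than a third of its curvature with probability asymptotic to a positive multiple of $|\mu_0|/\sqrt n$.

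\subsubsection{The univariate ReLU network}
In setting (G), let $H=d=1$ and $y=0$, with ReLU activation, batch size one and inputs $s_i$ of both signs. Then $K_{ij}=s_is_j\one(s_is_j>0)$. In a suitable basis, $A_{\{i\}}$ is diagonal with entries $1-\eta\max(\pm s_i,0)^2$. Thus $\vartheta$ is the smaller of the two exponents in \cite[Theorem 2]{GH}. That theorem assumes $|W^1_k(0)|\ge|a_k(0)|$ for every neuron $k$, an event which has probability $2^{-n}$ in setting (G).

\subsubsection{A deflationary phase for general data}
Let the batch size be one. Suppose that $K$ has no zero entry and that its diagonal is not constant. Then all $\eta$ slightly above $\eta_c:=2/\max_iK_{ii}$ are deflationary.

To see this, put $v_i=K^{1/2}e_i$. An invariant subspace either contains $v_i$ or is orthogonal to it, so it equals $0$ or $V$. At $\eta=\eta_c$, every $A_{\{i\}}$ has norm at most one. The vectors whose length is preserved by all products form an invariant subspace. It omits any $v_j$ with $K_{jj}<\max_iK_{ii}$, so it is $0$. Hence a product of norm one can always be extended so as to shrink the subspace on which it is isometric. Some product therefore has norm less than one, and $G<0$. This persists near $\eta_c$, because $G=\inf_tt^{-1}\EE\log\|\Pi_t\|$ is upper semicontinuous in $\eta$.

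\subsubsection{Non-arithmeticity is generic}
In setting (S), if the $|s_i|$ are not all equal, the hypotheses of Theorem \ref{thm:law} exclude only countably many $\lambda_0$. In higher dimension, let the batches be uniform of size $b<m$, so that the $D_B$ span the diagonal matrices. Suppose that $K$ is invertible and has a non-zero off-diagonal entry in each row. Then the matrices $v_iv_i^\top$ have no common eigenvector, and by Lemma \ref{lem:arith} only finitely many learning rates are arithmetic.

\subsection{Literature Review and Discussion}

\paragraph{\em Catapults.}
The closest work is \cite{GH}, which builds on the deterministic analyses \cite{lewkowycz,zhuquad}. The two regimes, the scalar exponent $\vartheta$, the use of the Cram\'er transform in this problem and the notion of spike collapse all come from \cite{GH}.

\paragraph{\em Lyapunov exponents and stability.}
Chemnitz and Engel \cite{CE} showed, for smooth models, that the sign of a Lyapunov exponent decides whether a regular minimum lies in the support of the limit of SGD. The use of moment Lyapunov exponents for nonlinear systems near an invariant set goes back to Baxendale and Stroock \cite{BS}. Theorem \ref{thm:spike} quantifies the failure of stability when the exponent is negative. It is uniform in the width and does not need a smooth network.

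\paragraph{\em Renewal theory and heavy tails.}
Exact power tails for linear random recursions are due to Kesten \cite{kesten}, Goldie \cite{goldie} and Guivarc'h and Le Page \cite{GLP}. They were applied to stationary laws of SGD in \cite{GSZ,HM,DM}, whereas we study transient excursions. Proposition \ref{prop:linear} is a version of Kesten's theorem and serves here as a tool. We include a proof because our matrices may be singular or reducible. Like Kesten's proof, it rests on a Choquet--Deny argument; see \cite{mentemeier} and \cite[Chapter XI]{feller}. Lemma \ref{lem:harm} is in the spirit of the invariant norms of Protasov \cite{protasov}. Lemma \ref{lem:entrance} adapts Poincar\'e's parametrisation of an unstable manifold by an entire function.

\paragraph{\em Lazy training.}
Wide networks typically follow their linearisation at small learning rates \cite{jacot,chizat}. Theorem \ref{thm:spike}c) extends this to the rare event of a spike. Appendix \ref{app} follows the perturbation and Gaussian conditioning methods of \cite{ALS,arora}.

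\section{Preliminaries}\label{sec:prelim}

Let $\cF_t$ be generated by $\Theta(0)$ and $B(1),\dots,B(t)$. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. We begin with the criterion used in the examples.

\begin{lemma}\label{lem:arith}
If the matrices $K^{1/2}D_BK^{1/2}$ have no common eigenvector in $V$, then the dynamics are non-arithmetic for all but finitely many $\eta$.
\end{lemma}

\begin{proof}
Exclude those $\eta$ for which $2/\eta$ is the sum of two, possibly equal, eigenvalues of one of these matrices. Then each $A_B$ is invertible and has the same eigenvectors as $A_B^2$.

Suppose that the norms of all products on an invariant subspace $U\ne0$ lie in $\varrho^{\mathbb Z}$, with $\varrho>1$. The closure $\mathcal S$ of the set of maps $\varrho^k\Pi|_U$, with $k\in\mathbb Z$ and $\Pi$ a product, is a semigroup containing the identity. Its norms lie in $\varrho^{\mathbb Z}\cup\{0\}$. Let $E\in\mathcal S$ be a non-zero orthogonal projection of least rank, and let $v$ be a unit vector in its range.

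Fix $A=A_B$. The normalised powers of $EA^{2k}E$ lie in $\mathcal S$ and converge to the projection onto its top eigenspace. By minimality, $EA^{2k}E=a_kE$, where $a_k=|A^kv|^2\in\varrho^{\mathbb Z}$. By the Cauchy--Schwarz inequality,
\[
a_{k+1}=\langle A^kv,A^{k+2}v\rangle\le\sqrt{a_ka_{k+2}} .
\]
The ratios $a_{k+1}/a_k\in\varrho^{\mathbb Z}$ are thus non-decreasing and bounded, hence eventually constant. Equality then holds above, so $A^2v$ is parallel to $v$. Therefore $v$ is an eigenvector of every $A_B$, a contradiction.
\end{proof}

From here to the end of Section \ref{sec:defl}, the dynamics are deflationary. The function $\Lambda$ is convex. By symmetry, $\|A_B^t\|=\|A_B\|^t$, so $\Lambda(\theta)\ge\log\PP(B(1)=B)+\theta\log\|A_B\|$. Hence $\Lambda$ is finite and tends to infinity. Since $G<0$, some $t$ has $\EE\log\|\Pi_t\|<0$, and then $\EE\|\Pi_t\|^\theta<1$ for small $\theta>0$. Thus $\Lambda$ has a unique positive zero $\vartheta$ and is negative on $(0,\vartheta)$. Fixing $\beta\in(0,\min(1,\vartheta))$, we have
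\begin{equation}\label{eq:beta}
\EE\|\Pi_t\|^\beta\le C\rho^t,\qquad\text{and so}\quad\Pi_t\to0\text{ almost surely.}
\end{equation}
For a function $v$ on $V$, write $\sP v(z):=\EE v(A_{B(1)}z)$.

\begin{lemma}\label{lem:harm}
There are a non-zero orthogonal projection $\pi$ on $V$ and continuous functions $h,\bar h$, homogeneous of degree $\vartheta$, such that
\[
\sP h=h,\quad c|\pi z|^\vartheta\le h(z)\le C|\pi z|^\vartheta;\qquad \sP\bar h\le\bar h,\quad c|z|^\vartheta\le\bar h(z)\le C|z|^\vartheta .
\]
\end{lemma}

\begin{proof}
As the $A_B$ are symmetric, $V$ is an orthogonal sum of minimal non-zero invariant subspaces $U$. The function $\Lambda$ is the maximum of the corresponding functions $\Lambda_U$. So $\Lambda_U(\vartheta)\le0$ for each summand, with equality for some summand $U_*$.

For $z\in U$ and $0<s<1$, put $h_s(z)=\sum_{t\ge0}s^t\EE|\Pi_tz|^\vartheta$. Let $m_s\in[1,\infty)$ be its maximum on the unit sphere of $U$. Then
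\begin{equation}\label{eq:resolvent}
s\,\sP h_s(z)=h_s(z)-|z|^\vartheta .
\end{equation}
The functions $(h_s/m_s)^{1/\max(1,\vartheta)}$ are subadditive and bounded by $|z|^{\min(1,\vartheta)}$, hence equicontinuous. Along a sequence $s\uparrow1$, the functions $h_s/m_s$ therefore converge locally uniformly to some $h_U\not\equiv0$ with $\sP h_U\le h_U$. The zero set of $h_U$ is a subspace by subadditivity, and it is invariant by this inequality. It is therefore $0$, and $h_U$ is comparable to $|z|^\vartheta$ on $U$.

By submultiplicativity, $\EE\|\Pi_t|_{U_*}\|^\vartheta\ge1$ for all $t$. So $m_s\to\infty$ on $U_*$, and \eqref{eq:resolvent} gives $\sP h_{U_*}=h_{U_*}$. Writing $\pi_U$ for the projection onto $U$, take $\pi=\pi_{U_*}$, $h=h_{U_*}\circ\pi$ and $\bar h=\sum_Uh_U\circ\pi_U$.
\end{proof}

\begin{lemma}\label{lem:tail}
For $z\in V$ and $M>0$, let $\tau_M:=\inf\{t\ge0:|\Pi_tz|>M\}$.
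\begin{enumerate}[label=\roman*)]
\item We have $\PP(\tau_M<\infty)\le C(|z|/M)^\vartheta$. If $M\ge|z|$, then also $\PP(\tau_M<\infty)\ge c(|\pi z|/M)^\vartheta$.
\item For $\theta=\vartheta+1$, we have $\EE\big(\sum_{t<\tau_M}|\Pi_tz|\big)^\theta\le CM|z|^\vartheta$.
\item The variable $Y:=\sum_{t\ge0}\|\Pi_t\|$ satisfies $\PP(Y>M)\le CM^{-\vartheta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in i) is the maximal inequality for the supermartingale $\bar h(\Pi_tz)$. If $M\ge|z|$, the martingale $h(\Pi_{t\wedge\tau_M}z)$ is bounded by $CM^\vartheta$. By \eqref{eq:beta},
\begin{equation}\label{eq:stop}
h(z)=\EE[h(\Pi_{\tau_M}z);\,\tau_M<\infty],
\end{equation}
which gives the lower bound.

For ii), let $z\ne0$, $M_k=2^{-k}M$ and $T_k=\tau_{M_k}$. Every $t<\tau_M$ has the form $t=T_{k+1}+j<T_k$ with $k,j\ge0$. By \eqref{eq:beta} applied from time $T_{k+1}$, and by i),
\[
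\EE\big[|\Pi_{T_{k+1}+j}z|^\theta;\,T_{k+1}+j<T_k\big]\le M_k^{\theta-\beta}\cdot C\rho^jM_k^\beta\,\PP(T_{k+1}<\infty)\le C\rho^j2^{-k}M|z|^\vartheta .
\]
Minkowski's inequality gives ii). By i), ii) and Markov's inequality, $\PP(\sum_t|\Pi_tz|>M)\le C(|z|/M)^\vartheta$. Applying this to a basis gives iii).
\end{proof}

\section{Spikes of the Linearised Dynamics}\label{sec:linear}

The maximal loss and the curvature reduction can be treated together. Let $p\in[1,\infty]$, and let $N_B$ be linear maps from $V$ to a Euclidean space with $\bigcap_B\ker N_B=0$. The associated \emph{size} of a sequence $(z(t))_{t\ge0}$ is
\[
\Phi[z(\cdot)]:=\big\|\,(|N_{B(t+1)}z(t)|)_{t\ge0}\big\|_{\ell^p}\le C\sum_{t\ge0}|z(t)| .
\]
For a vector $z$, let $\Phi(z)$ be the size of $(\Pi_tz)_{t\ge0}$. This is a random seminorm, and $\Phi(z)\le CY|z|$.

\begin{proposition}\label{prop:linear}
We have $\PP(\Phi(z)>M)\le C(|z|/M)^\vartheta$ for all $M>0$, and $\PP(\Phi(z)>M)\ge c(|\pi z|/M)^\vartheta$ for $M\ge|z|$. In the non-arithmetic case, $M^\vartheta\PP(\Phi(z)>M)$ converges locally uniformly, as $M\to\infty$, to a continuous function $h_\Phi(z)$.
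\end{proposition}

\begin{proof}
The upper bound follows from Lemma \ref{lem:tail}iii). For the lower bound, note that $\max_B|N_Bw|\ge c|w|$ on $V$. So on $\{\tau_{CM}<\infty\}$, with $C$ large, the next batch forces $\Phi(z)>M$ with probability bounded below. Lemma \ref{lem:tail}i) now applies. It remains to prove the convergence.

\step{1. Compactness}
Fix a Lipschitz function $f:[0,\infty)\to[0,1]$ which vanishes on $[0,1]$, and put $v_M(z):=M^\vartheta\EE f(\Phi(z)/M)$. Then $0\le v_M(z)\le C|z|^\vartheta$. For any random variable $\Phi'\ge0$ and any $\delta\le\frac12$,
\begin{equation}\label{eq:compare}
\big|v_M(z)-M^\vartheta\EE f(\Phi'/M)\big|\le C\delta|z|^\vartheta+M^\vartheta\PP(|\Phi(z)-\Phi'|>\delta M).
\end{equation}
Indeed, outside the last event, the two values of $f$ differ by at most $C\delta\one(\Phi(z)>M/2)$.

With $\Phi'=\Phi(z')$, the last term is at most $C(|z-z'|/\delta)^\vartheta$. Hence the $v_M$ are locally equicontinuous. Let $\cH$ be the compact set of their locally uniform limit points as $M\to\infty$. Taking for $\Phi'$ the size with the term $t=0$ omitted shows that $v_M-\sP v_M\to0$. So $\sP v=v$ for all $v\in\cH$. For $a>0$, write $v^a(z):=a^{-\vartheta}v(az)$. Since $v_M^a=v_{M/a}$, the set $\cH$ is invariant under $v\mapsto v^a$.

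\step{2. Limit Points are Homogeneous}
Fix $b>0$ and consider
\[
Q(v,z):=\frac{v^b(z)-v(z)}{\bar h(z)},\qquad v\in\cH,\ z\ne0 .
\]
Since $Q(v,az)=Q(v^a,z)$, the supremum $\mathfrak m$ of $Q$ is attained. Suppose that $\mathfrak m>0$. Call $(v,z)$ \emph{extremal} if $v^b(z)-v(z)=\mathfrak m\bar h(z)$, which is a closed condition. The function $w=\mathfrak m\bar h-v^b+v$ is non-negative and satisfies $\sP w\le w$. So if $(v,z)$ is extremal, then so is $(v,\Pi z)$ for every product $\Pi$.

Among the invariant subspaces which contain a non-zero vector $z$ from an extremal pair, choose $U$ of least dimension. For every such $z\in U$, the vectors $\Pi z$ span $U$. Moreover, $\max_B\|A_B|_U\|>1$. Otherwise, bounded convergence and \eqref{eq:beta} would give $v(z)=\lim_t\EE v(\Pi_tz)=0$ for all $v\in\cH$ and $z\in U$.

Call a subgroup $\Gamma\subset(0,\infty)$ \emph{admissible} if there are $v\in\cH$ and $z\in U\setminus\{0\}$ such that $(v,az)$ is extremal for all $a\in\Gamma$. The trivial group is admissible. Let $\Gamma$ be admissible, and let $\Pi$ be a product with $\varrho:=\|\Pi|_U\|^2>0$. By symmetry, $E=\Pi^\top\Pi$ is also a product. Replacing $z$ by its image under a product, we may assume that its projection $z^*$ onto the top eigenspace of $E|_U$ is non-zero. For $a\in\Gamma$, $j\in\mathbb Z$ and $k\ge-j$, the pair
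\[
\big(v^{\varrho^k},\,a\varrho^{-k}E^{k+j}z\big)
\]
is extremal. Let $k\to\infty$ along a sequence with $v^{\varrho^k}\to v^*$. Then every $(v^*,a\varrho^jz^*)$ is extremal, so the group generated by $\Gamma$ and $\varrho$ is admissible.

We may always rescale so that $|z|=1$. By compactness, the closure of an increasing union of admissible groups is then admissible. Non-arithmeticity now shows that $(0,\infty)$ is admissible. For the corresponding pair,
\[
v^{b^{j+1}}(z)-v^{b^j}(z)=\mathfrak m\bar h(z)>0\qquad\text{for all }j\ge0,
\]
which contradicts $v^a(z)\le C|z|^\vartheta$. Hence $v^b\le v$ for all $b>0$ and $v\in\cH$. Applying this to $v^b$ and $1/b$ gives $v^b=v$.

\step{3. Uniqueness of the Limit}
Let $v_{M_k}\to v$ with $M_k\to\infty$. Fix $k$, let $M$ be so large that $a:=M/M_k\ge|z|$, and put $\tau=\tau_a$. Let $\Phi'$ be the size with all terms $t<\tau$ omitted. By Lemma \ref{lem:tail}ii),
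\[
M^\vartheta\PP(|\Phi(z)-\Phi'|>\delta M)\le C\delta^{-\vartheta-1}M_k^{-1}|z|^\vartheta .
\]
The strong Markov property gives $M^\vartheta\EE f(\Phi'/M)=\EE[v_M(\Pi_\tau z);\tau<\infty]$. As in \eqref{eq:stop}, we also have $v(z)=\EE[v(\Pi_\tau z);\tau<\infty]$. By Step 2, $(v_M-v)(w)=a^\vartheta(v_{M_k}-v)(w/a)$, and $|\Pi_\tau z|\le Ca$. So \eqref{eq:compare} and Lemma \ref{lem:tail}i) yield
\[
|v_M(z)-v(z)|\le C|z|^\vartheta\Big(\delta+\delta^{-\vartheta-1}M_k^{-1}+\sup_{|w|\le C}|v_{M_k}(w)-v(w)|\Big).
\]
Letting $M\to\infty$, then $k\to\infty$, then $\delta\to0$ shows that $v_M\to v$ locally uniformly.

\step{4. Removing the Smoothing}
Choose $f$ equal to $1$ on $[1+\epsilon,\infty)$. Then
\[
v_M(z)\le M^\vartheta\PP(\Phi(z)>M)\le v_M((1+\epsilon)z).
\]
The two bounds converge locally uniformly to $v(z)$ and $(1+\epsilon)^\vartheta v(z)$. Here $v(z)\le C|z|^\vartheta$ with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ completes the proof.
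\end{proof}

\section{Spikes in the Deflationary Regime}\label{sec:defl}

We now compare the true and the linearised dynamics. The comparison uses neither smoothness nor a Markov property of the perturbed process.

\begin{proposition}[Contraction in weak $L^\vartheta$]\label{prop:shadow}
Let $z(t)$ be an adapted process in $V$ with $z(0)$ deterministic. Let $\sigma,R>0$ and $\alpha\in(0,1]$, and put $S(t):=\sigma+\sum_{s\le t}|z(s)|$. Assume that
\begin{equation}\label{eq:pert}
|z(t+1)-A_{B(t+1)}z(t)|\le(S(t)/R)^\alpha|z(t)|\qquad\text{whenever }S(t)\le R .
\end{equation}
Let $\Delta:=\sum_{t\ge0}|z(t)-\Pi_tz(0)|$. There are $c,C>0$, depending only on $\alpha$ and the law of $A_{B(1)}$, such that for $0<M\le cR$,
\begin{equation}\label{eq:shadow}
\PP(S(\infty)>M)\le C\Big(\frac{S(0)}M\Big)^\vartheta,\qquad \PP(\Delta>M)\le C\Big(\frac MR\Big)^{\alpha\vartheta/2}\Big(\frac{S(0)}M\Big)^\vartheta .
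\end{equation}
\end{proposition}

\begin{proof}
Let $M\le c_0R$, with $c_0$ small. Put $\varepsilon:=(M/R)^\alpha$ and $T:=\inf\{t:S(t)>M\}$, and define
\[
\Delta_T:=\sum_{t\le T}|z(t)-\Pi_tz(0)|,\qquad \mathcal N:=\sup_{0<u\le M}u^\vartheta\PP(S(\infty)>u)<\infty .
\]
We bound $\Delta_T$ in terms of $\mathcal N$, and then $\mathcal N$ in terms of $\Delta_T$.

\step{1. Decay of a Small Moment}
The function $g(z)=\sum_t\EE|\Pi_tz|^\beta$ is subadditive. It satisfies $|z|^\beta\le g(z)\le C|z|^\beta$ and $\sP g(z)=g(z)-|z|^\beta$. On $\{t<T\}$ we therefore have, for $c_0$ small,
\[
\EE[g(z(t+1))\mid\cF_t]\le g(z(t))-(1-C\varepsilon^\beta)|z(t)|^\beta\le\rho\,g(z(t)).
\]
Hence, for any stopping time $\tau$, on $\{\tau<\infty\}$,
\begin{equation}\label{eq:decay}
\EE\big[|z(\tau+j)|^\beta\one(\tau+j<T)\mid\cF_\tau\big]\le C\rho^j|z(\tau)|^\beta .
\end{equation}

\step{2. Scale Decomposition}
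For $k,j\ge0$, let $M_k=2^{-k}M$, $T_k=\inf\{t:S(t)>M_{k+1}\}$ and
\[
X_{k,j}:=|z(T_k+j)|\,\one\big(T_k<\infty,\ S(T_k+j)\le M_k\big)\le M_k .
\]
If $X_{k,j}\neq0$, then $|z(T_k)|\le M_k$ and $T_k+j<T$. By \eqref{eq:decay},
\begin{equation}\label{eq:Xkj}
\EE X_{k,j}^\vartheta\le M_k^{\vartheta-\beta}\,\EE X_{k,j}^\beta\le C\rho^jM_k^\vartheta\,\PP(T_k<\infty)\le C\rho^j\mathcal N .
\end{equation}

\step{3. Propagation of Errors}
Let $e(s+1)=z(s+1)-A_{B(s+1)}z(s)$ and $\Pi_{s,t}=A_{B(t)}\cdots A_{B(s+1)}$. Then
\[
z(t)-\Pi_tz(0)=\sum_{s<t}\Pi_{s+1,t}\,e(s+1).
\]
Put $Y_s=\sum_{t\ge s}\|\Pi_{s,t}\|$. Each $s<T$ satisfies $M_{k+1}<S(s)\le M_k$ for exactly one $k$. So \eqref{eq:pert} gives
\begin{equation}\label{eq:duhamel}
\Delta_T\le\varepsilon\sum_{k,j\ge0}2^{-\alpha k}X_{k,j}\,Y_{T_k+j+1}.
\end{equation}
Given $\cF_{T_k+j}$, the variable $Y_{T_k+j+1}$ has the law of $Y$. By Lemma \ref{lem:tail}iii) and \eqref{eq:Xkj},
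\[
\PP(X_{k,j}Y_{T_k+j+1}>u)\le C\rho^j\mathcal Nu^{-\vartheta}\qquad(u>0).
\]
Take weights $w_{k,j}$ proportional to $2^{-\alpha k/2}\rho^{j/(2\vartheta)}$ with sum one. If $\Delta_T>u$, then some term on the right of \eqref{eq:duhamel} exceeds $w_{k,j}u$. A union bound yields
\begin{equation}\label{eq:DeltaT}
\PP(\Delta_T>u)\le C\mathcal N(\varepsilon/u)^\vartheta\sum_{k,j}2^{-\alpha\vartheta k/2}\rho^{j/2}\le C\mathcal N(\varepsilon/u)^\vartheta .
\end{equation}

\step{4. Closing the Estimate}
For $u\le M$, the event $\{S(\infty)>u\}$ equals $\{S(T)>u\}$. Also $S(T)\le S(0)Y_0+\Delta_T$. Hence
\[
\mathcal N\le CS(0)^\vartheta+C\varepsilon^\vartheta\mathcal N .
\]
For $c_0$ small, this gives $\mathcal N\le CS(0)^\vartheta$, which is the first claim. By \eqref{eq:DeltaT},
\[
\PP(\Delta>u)\le\PP(T<\infty)+\PP(\Delta_T>u)\le CS(0)^\vartheta\big(M^{-\vartheta}+(M/R)^{\alpha\vartheta}u^{-\vartheta}\big).
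\]
For $u\le c_0^2R$, the choice $M=\sqrt{uR}$ gives the second claim with threshold $u$.
\end{proof}

To verify \eqref{eq:pert} in setting (G), we use the following estimates. Their proof is deferred to Appendix \ref{app}.

\begin{proposition}\label{prop:net}
In setting {\rm(G)}, there are $\alpha\in(0,1]$ and events $\cG_n\in\cF_0$, with $\PP(\cG_n^c)=O(n^{-k})$ for every $k$, such that the following hold.
\begin{enumerate}[label=\roman*)]
\item On $\cG_n$, if $n^{-1/2}\le\delta\le1$ and $|\Theta-\Theta(0)|\le\delta\sqrt n$, then $\|J(\Theta)-J(\Theta(0))\|\le C\delta^\alpha$. Moreover, the contribution of each layer to $J(\Theta)J(\Theta)^\top$ is within $C\delta^\alpha$ of the corresponding summand of \eqref{eq:NTK}.
\item For all $\Theta,\Theta'$, we have $F(\Theta)\in V$ and
\[
F(\Theta')-F(\Theta)=\int_0^1J(\Theta+s(\Theta'-\Theta))(\Theta'-\Theta)\,ds .
\]
\item $F(\Theta(0))$ converges in law to a Gaussian vector with support $V$, and $\sup_n\EE[|F(\Theta(0))|^k;\cG_n]<\infty$ for every $k$.
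\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:spike}]
In both settings $r(t)\in V$, and we put $z(t):=K^{-1/2}r(t)$. Then $K^{-1/2}\bar r(t)=\Pi_tz(0)$. In setting (S), let $\cG_n$ be the whole probability space.

\step{1. Verification of \eqref{eq:pert}}
In setting (S), a direct computation gives the closed equations of \cite{lewkowycz,GH}. With $q_i:=\eta s_i^2$ and $i=i(t+1)$, they read
\begin{equation}\label{eq:scalar}
\mu(t+1)=\Big(1-q_i\lambda(t)+q_i^2\frac{\mu(t)^2}n\Big)\mu(t),\qquad \lambda(t+1)=\lambda(t)-q_i(4-q_i\lambda(t))\frac{\mu(t)^2}n .
\end{equation}
Here $z(t)$ is $\mu(t)$ times a fixed vector, and $0\le\lambda_0-\lambda(t)\le CS(t)^2/n$. So \eqref{eq:pert} holds with $\alpha=1$ and $R=c\sqrt n$.

In setting (G), work on $\cG_n$. By Proposition \ref{prop:net}i), $J$ is bounded on the ball of radius $\sqrt n$ about $\Theta(0)$. By induction, as long as $S(t)\le c\sqrt n$,
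\begin{equation}\label{eq:move}
|\Theta(t+1)-\Theta(t)|\le C|z(t)|,\qquad|\Theta(t+1)-\Theta(0)|\le CS(t)\le\sqrt n .
\end{equation}
By Proposition \ref{prop:net}ii), $r(t+1)=r(t)-\eta\bar JJ(\Theta(t))^\top D_{B(t+1)}r(t)$, where $\bar J$ is the average of $J$ along the step. Since $S(t)\ge1$, part i) gives $\|\bar JJ(\Theta(t))^\top-K\|\le C(S(t)/\sqrt n)^\alpha$. This is \eqref{eq:pert} with $R=c\sqrt n$, for $c$ small.

\step{2. Averaging over the Initialisation}
In setting (G), $z(0)/\sigma$ converges in law to a Gaussian vector $Z$ with support $V$, and its moments on $\cG_n$ are bounded. In setting (S), it equals a fixed non-zero vector $Z$, up to an irrelevant sign. In both cases $\PP(\pi Z\ne0)>0$.

Apply Proposition \ref{prop:shadow} conditionally on $\cF_0$ and average. Since $\PP(\cG_n^c)$ decays faster than any power of $n$, the bounds \eqref{eq:shadow} hold with $S(0)$ replaced by $\sigma$. The second bound is the estimate in c). If $S(\infty)\le cR$, then $r(t)\to0$, and $\Theta(t)$ converges by the first inequality in \eqref{eq:move}. That inequality also holds in setting (S), since $\lambda(t)\le\lambda_0$. This proves c).

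\step{3. Transfer of the Tails}
Let $\Phi$ be any size, and put $\bar p(M):=\PP(\Phi(z(0))>M,\ \cG_n)$. By Proposition \ref{prop:linear}, $(M/\sigma)^\vartheta\bar p(M)$ is bounded above. It is also bounded below for $M\ge\sigma$ and $n\ge n_0$, because the event $\{|z(0)|<C\sigma,\ |\pi z(0)|>c\sigma\}$ has probability bounded below. In the non-arithmetic case it tends to $\EE h_\Phi(Z)$ as $M/\sigma\to\infty$ and $M/\sqrt n\to0$, by locally uniform convergence and the moment bounds.

Since $|\Phi[z(\cdot)]-\Phi(z(0))|\le C\Delta$, we have for $0<\delta<1$
\[
\bar p((1+\delta)M)-\mathcal E\le\PP(\Phi[z(\cdot)]>M)\le\bar p((1-\delta)M)+\mathcal E,
\]
where
\[
\mathcal E:=\PP(\Delta>c\delta M)+\PP(\cG_n^c)\le C_\delta(M/\sqrt n)^{\alpha\vartheta/2}(\sigma/M)^\vartheta .
\]
With $\delta=\frac12$, this shows that $(M/\sigma)^\vartheta\PP(\Phi[z(\cdot)]>M)$ lies between two positive constants for $\sigma\le M\le c\sqrt n$. In the non-arithmetic case, letting $\delta\to0$ last gives
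\begin{equation}\label{eq:transfer}
\Big(\frac M\sigma\Big)^\vartheta\PP(\Phi[z(\cdot)]>M)\longrightarrow\EE h_\Phi(Z)\in(0,\infty)\qquad\text{as }\frac M\sigma\to\infty,\ \frac M{\sqrt n}\to0 .
\end{equation}
Finally, take $p=\infty$ and $N_B=(\frac12\EE D_{B(1)})^{1/2}K^{1/2}$. Then $\Phi[z(\cdot)]^2=\sup_t\ell(t)$, and a) and b) follow with $M=\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curv}]
The dynamics are deflationary, since $A_{\{i\}}$ has the eigenvalue $1-\eta K_{ii}$. Put
\[
\kappa_i:=\tfrac12c_\varphi(1+1/d)\,\eta(4-\eta K_{ii})>0 .
\]
We claim that on $\cG_n$, while $S(t)\le R$, and with $i=i(t+1)$,
\begin{equation}\label{eq:drop}
\big|n(\lambda(t)-\lambda(t+1))-\kappa_ir_i(t)^2\big|\le C\sigma|z(t)|+C(S(t)/R)^\alpha|z(t)|^2 .
\end{equation}
In setting (S), this follows from \eqref{eq:scalar}. In setting (G), let $P$ be either of the blocks $a$ and $W^1$. Homogeneity gives $\langle P,\nabla_PF_i\rangle=F_i=r_i+y_i$, so
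\[
|P(t)|^2-|P(t+1)|^2=2\eta r_i(r_i+y_i)-\eta^2r_i^2|\nabla_PF_i|^2 .
\]
Both summands of $K_{ii}$ in \eqref{eq:NTK} equal $c_\varphi|x_i|^2$. By Proposition \ref{prop:net}i), $|\nabla_PF_i|^2=\frac12K_{ii}+O((S(t)/R)^\alpha)$. Inserting this into \eqref{eq:lambda} gives \eqref{eq:drop}.

Let $\Phi$ be the size with $p=2$ and $N_{\{i\}}z=\sqrt{\kappa_i}\,(K^{1/2}z)_i$, and put $M=\sqrt{n\epsilon}$. Fix $\delta\in(0,1)$ and $k\ge1$. On $\cG_n\cap\{S(\infty)\le kM\}$, the errors in \eqref{eq:drop} sum to at most
\[
Ck\sigma M+C(kM/R)^\alpha k^2M^2 .
\]
This is at most $\delta M^2$ once $M/\sigma$ is large and $M/R$ is small. On the same event, $\Theta(t)$ converges to a zero of the loss. So, within this event and for either choice of $E_\epsilon$,
\[
\{\Phi[z(\cdot)]^2>(1+\delta)M^2\}\subset E_\epsilon\subset\{\Phi[z(\cdot)]^2>(1-\delta)M^2\}.
\]
By \eqref{eq:shadow}, the complement of the event has probability at most $Ck^{-\vartheta}(\sigma/M)^\vartheta$. Taking $\delta=\frac12$ and $k$ large, the two-sided bound follows from Step 3 of the previous proof. Using \eqref{eq:transfer} and then letting $k\to\infty$ and $\delta\to0$ gives the limit, with $C_{\rm curv}=\EE h_\Phi(Z)$.
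\end{proof}

\section{Large Spikes and the Final Curvature}\label{sec:large}

Throughout this section, the hypotheses of Theorem \ref{thm:law} are in force. Non-arithmeticity implies that the $q_i=\eta s_i^2$ are not all equal. Let $\star$ be an index with $q_\star=\max_iq_i$, so that $\lc=2/q_\star$. Put
\[
b_i(\lambda):=(1-q_i\lambda)^2,\qquad c_i(\lambda):=q_i(4-q_i\lambda),\qquad\xi:=\mu^2/n .
\]
By \eqref{eq:scalar}, the state $X=(\xi,\lambda)$ evolves by $X(t+1)=T_{i(t+1)}X(t)$, where
\[
T_i(\xi,\lambda):=\big((1-q_i\lambda+q_i^2\xi)^2\,\xi,\ \lambda-c_i(\lambda)\xi\big).
\]
We call $(1-q_i\lambda+q_i^2\xi)^2$ the \emph{multiplier}. With $x=\mu/\sqrt n$, one step of \eqref{eq:scalar} multiplies $\lambda\pm2x$ by $(1\mp q_ix)^2$. Hence the compact set $\cX:=\{\xi\ge0,\ 2\sqrt\xi\le\lambda\le\lambda_0\}$ is invariant, and
\begin{equation}\label{eq:disc}
\lambda(t+1)^2-4\xi(t+1)=\big(1-q_{i(t+1)}^2\xi(t)\big)^2\big(\lambda(t)^2-4\xi(t)\big).
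\end{equation}
On $\cX$ the $c_i(\lambda)$ are bounded away from zero. So $\sum_t\xi(t)<\infty$ along every orbit.

Call $X\in\cX$ \emph{regular} if the polynomial $\xi(\lambda^2-4\xi)$ vanishes neither at $X$ nor at any image of $X$ under a finite composition of the $T_i$. Images of regular states are regular. We write $\PP_X$ for the law of the chain started at $X$.

\begin{lemma}[How spikes end]\label{lem:end}
Let $X$ be regular. Under $\PP_X$, the law of $\lambda(\infty)$ has no atoms, is carried by $\{G<0\}$, and gives positive mass to $[0,\lc)$. For every continuous $f$, the map $X'\mapsto\EE_{X'}f(\lambda(\infty))$ on $\cX$ is continuous at $X$.
\end{lemma}

\begin{proof}
We discard the null set of index sequences in which some $i$ does not have frequency $p_i$. By regularity, $0<\xi(t)\to0$. The multipliers converge to $b_i(\lambda(\infty))$, and so $G(\lambda(\infty))\le0$. By \eqref{eq:disc}, regularity and summability, $\lambda(\infty)>0$.

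\step{1. Trapping}
Suppose that $G(\lambda^*)<0$. Choose a neighbourhood $\mathcal U$ of $(0,\lambda^*)$ on which the multipliers are bounded by constants $b_i^+>0$ with $\sum_ip_i\log b_i^+<0$. Then
\[
Y_t^+:=\sum_{k\ge0}\prod_{s=t+1}^{t+k}b^+_{i(s)}<\infty .
\]
Suppose that $|\lambda(t)-\lambda^*|+\xi(t)Y_t^+$ is smaller than a suitable constant depending on $\mathcal U$. By induction, the orbit then stays in $\mathcal U$, and
\begin{equation}\label{eq:trap}
\xi(t+k)\le\xi(t)\prod_{s=t+1}^{t+k}b^+_{i(s)},\qquad\lambda(t)-\lambda(\infty)\le C\xi(t)Y_t^+ .
\end{equation}

\step{2. No Atoms where $G<0$}
Let $\lambda^*$ be an atom. By L\'evy's zero--one law, there are states $X_j=(\xi_j,\lambda_j)\to(0,\lambda^*)$, $j\ge1$, with $\xi_j>0$, $\lambda_j>\lambda^*$ and
\begin{equation}\label{eq:levy}
\PP_{X_j}(\lambda(\infty)=\lambda^*)\to1 .
\end{equation}
Suppose that $G(\lambda^*)<0$, and run the chains from all $X_j$ with the same indices. By \eqref{eq:trap} and dominated convergence, almost surely
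\[
\frac{\lambda_j-\lambda(\infty)}{\xi_j}\longrightarrow\Xi:=\sum_{t\ge0}c_{i(t+1)}(\lambda^*)\prod_{s=1}^tb_{i(s)}(\lambda^*)<\infty .
\]
By \eqref{eq:levy}, $\Xi$ is almost surely constant. Conditioning on $i(1)$ gives $\Xi=c_i(\lambda^*)+b_i(\lambda^*)\Xi$ for every $i$. This rearranges to $(\Xi\lambda^*-1)(2-q_i\lambda^*)=2$, which cannot hold for two different values of $q_i$.

\step{3. No Atoms where $G=0$}
Suppose now that \eqref{eq:levy} holds with $G(\lambda^*)=0$. Since $G<0$ on $(0,\lc]$, we have $\lambda^*>\lc$, so $b_\star(\lambda^*)>1$. The strict Jensen inequality gives $\sum_ip_ib_i(\lambda^*)>1$.

Start the chain at $X_j$ with $j$ large, and put $D=\lambda_j-\lambda^*$. For $\delta\in(0,1)$, let $\tau$ be the first time at which $\xi(t)>\delta D$ or $\lambda(t)<\lambda^*$. Before $\tau$, the state is close to $(0,\lambda^*)$, so $\EE[\xi(t+1)\mid\cF_t]\ge(1+c)\xi(t)$ and $\xi(t+1)\le C\delta D$. Optional stopping gives $\EE\sum_{t<\tau}\xi(t)\le C\delta D$. On $\{\tau=\infty,\ \lambda(\infty)=\lambda^*\}$, this sum is at least $cD$. We may therefore fix $\delta$, independently of $j$, so that this event has probability at most $\frac12$.

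On $\{\tau<\infty\}$, suppose that the next $k$ indices all equal $\star$. As long as $\lambda(t+1)\ge\lambda^*$, we have $\xi(t)\le CD$, so the multiplier exceeds one. Each such step therefore lowers $\lambda$ by at least $c\delta D$. For $k=k(\delta)$ large, $\lambda$ falls below $\lambda^*$. Altogether, $\PP_{X_j}(\lambda(\infty)\ne\lambda^*)\ge p_\star^k/2$, contradicting \eqref{eq:levy}.

Thus there are no atoms. The function $G$ is strictly concave between its singularities, so it has finitely many zeros. Hence $G(\lambda(\infty))<0$ almost surely.

\step{4. Continuity}
Fix an index sequence for which $\lambda^*:=\lambda(\infty)$ satisfies $G(\lambda^*)<0$. The orbit lies in $\mathcal U$ from some time $t_0$ on. Then $\xi(t)Y_t^+$ is bounded by a tail of the convergent series $\xi(t_0)Y^+_{t_0}$, and tends to zero. For a large fixed $t$, the state $X(t)$ depends continuously on the starting point. So \eqref{eq:trap} applies, with an arbitrarily small right-hand side, to all nearby starting points. Thus $\lambda(\infty)$ is almost surely continuous at $X$, and bounded convergence gives the claim.

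\step{5. Crossing the Catapult Phase}
Apply only the map $T_\star$, and suppose that $D(t):=\lambda(t)-\lc\ge0$ for all $t$. Then $D(t)\ge q_\star\xi(t)$ for large $t$. This is clear if $D(\infty)>0$. If $D(\infty)=0$, it follows from $D(t)\ge c_\star(\lambda(t))\xi(t)$ and $c_\star(\lc)=2q_\star$. The multiplier $(1+q_\star D(t)-q_\star^2\xi(t))^2$ is then at least one, contradicting $0<\xi(t)\to0$. So finitely many draws of $\star$ take $\lambda$ below $\lc$.
\end{proof}

We next describe how a spike emerges from the linear regime. Write $b_i:=b_i(\lambda_0)$, which is positive because $G(\lambda_0)>-\infty$. Let $\omega=(\omega_1,\omega_2,\dots)$ be a history of indices, listed from the most recent backwards. For $\zeta\in\mathbb C$, put
\[
b^{(k)}:=b_{\omega_1}\cdots b_{\omega_k},\qquad\Psi_k(\zeta,\omega):=T_{\omega_1}\circ\dots\circ T_{\omega_k}\big(\zeta/b^{(k)},\lambda_0\big).
\]
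Thus $\Psi_k$ is the true state at a time when the linearised value of $\xi$ is $\zeta$.

\begin{lemma}[How spikes begin]\label{lem:entrance}
For every $\gamma_0>0$, there are $\delta_0,C>0$ with the following properties.
\begin{enumerate}[label=\roman*)]
\item Let $0\le j\le k$ and $\delta e^{-\gamma_0j}\le\delta_0$. Suppose that $|\zeta|/b^{(l)}\le\delta e^{-\gamma_0l}$ for $j<l\le k$. Then
\[
T_{\omega_{j+1}}\circ\dots\circ T_{\omega_k}\big(\zeta/b^{(k)},\lambda_0\big)=\big((1+w)\zeta/b^{(j)},\lambda\big),\qquad|w|+|\lambda-\lambda_0|\le C\delta e^{-\gamma_0j}.
\]
\item Suppose that $|\zeta|\le L$, and that $b^{(l)}\ge e^{\gamma_0l}/L$ for all $l\le k'$. Then $|\Psi_{k'}(\zeta,\omega)-\Psi_k(\zeta,\omega)|\le C_Le^{-\gamma_0k/2}$ for all $k\le k'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\xi$ be the current linearised value. Write $\xi=(1+w)\bar\xi$ and $P=(w,\lambda-\lambda_0)$. In these coordinates, $T_i$ is the polynomial map
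\[
\Gamma_i(P,\bar\xi)=\Big(\frac{(1+w)\big(1-q_i\lambda+q_i^2(1+w)\bar\xi\big)^2}{b_i}-1,\ \lambda-\lambda_0-c_i(\lambda)(1+w)\bar\xi\Big).
\]
We have $\Gamma_i(0,0)=0$, and the derivative in $P$ at this point is upper triangular with unit diagonal. Use the norm $\|P\|=\epsilon|w|+|\lambda-\lambda_0|$ with $\epsilon$ small. Near the origin, each $\Gamma_i$ is then $e^{\gamma_0/2}$-Lipschitz in $P$, and $\|\Gamma_i(0,\bar\xi)\|\le C|\bar\xi|$.

Let $P_l$ be the state with $l$ steps remaining. Then $P_k=0$, and
\[
\|P_{l-1}\|\le e^{\gamma_0/2}\|P_l\|+C\delta e^{-\gamma_0l}
\]
as long as the orbit stays near the origin. For $\delta_0$ small, induction gives i).

For ii), choose $k_0$ with $L^2e^{-\gamma_0k_0}\le\delta_0$, and let $k\ge k_0$. By i) with $\delta=L^2$, both orbits stay near the origin until $k_0$ steps remain. When $k$ steps remain, they differ by at most $C_Le^{-\gamma_0k}$. The Lipschitz bound increases this to at most $C_Le^{-\gamma_0k/2}$. The last $k_0$ steps are polynomial maps on a bounded set, and only change the constant. For $k<k_0$, both points are bounded and the claim is immediate.
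\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
We treat both cases together by setting $\vartheta:=0$ when $G(\lambda_0)>0$. Write $\xi_0=\mu_0^2/n$ and $\bar\xi(t)=\xi_0b_{i(1)}\cdots b_{i(t)}$. With the history $\omega^t=(i(t),\dots,i(1))$, we have $X(t)=\Psi_t(\bar\xi(t),\omega^t)$.

\step{1. Change of Measure and Renewal Estimates}
Under $\QQ$, let the indices be i.i.d.\ with law $\hat p_i:=p_ib_i^{\vartheta/2}$. We also write $\QQ$ for the corresponding law of a history $\omega$. On $\cF_t$ we have $d\QQ/d\PP=(\bar\xi(t)/\xi_0)^{\vartheta/2}$. Under $\QQ$, the process $\log\bar\xi(t)$ is a random walk with bounded non-arithmetic steps. Their mean $\hat G=\sum_i\hat p_i\log b_i$ is positive, by convexity if $\vartheta>0$ and by hypothesis otherwise.

Let $\mathsf U$ be the renewal measure of this walk started at $0$. By Blackwell's theorem on the line \cite[Section XI.9]{feller}, $\mathsf U$ is uniformly bounded on unit intervals, and $\mathsf U(I+u)\to|I|/\hat G$ as $u\to\infty$ for every bounded interval $I$. For a word $\omega$ of length $k$, independence gives
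\begin{equation}\label{eq:renewal}
\sum_{t\ge k}\QQ\big(\log\bar\xi(t)\in I,\ \omega^t\text{ begins with }\omega\big)=\hat p_{\omega_1}\cdots\hat p_{\omega_k}\,\mathsf U\big(I-\log(\xi_0b^{(k)})\big).
\end{equation}
Choose $\theta>\max(0,\vartheta/2-1)$ and $\gamma_0>0$ with $\rho_0:=e^{\gamma_0\theta}\sum_i\hat p_ib_i^{-\theta}<1$. For this, take $\theta$ slightly below $\vartheta/2$ if $\vartheta>0$, and $\theta$ small otherwise. Markov's inequality gives
\begin{equation}\label{eq:history}
\QQ\big(b^{(k)}<ue^{\gamma_0k}\big)\le u^\theta\rho_0^k\qquad(u>0).
\end{equation}
In particular, $\inf_kb^{(k)}e^{-\gamma_0k}>0$ for $\QQ$-almost every $\omega$. By Lemma \ref{lem:entrance}, the limit $\Psi(\zeta,\omega):=\lim_k\Psi_k(\zeta,\omega)$ then exists and is entire in $\zeta$. As $\zeta\to0$,
\begin{equation}\label{eq:germ}
\Psi(\zeta,\omega)=\big(\zeta+O(\zeta^2),\ \lambda_0+O(\zeta)\big).
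\end{equation}

\step{2. Locating the Spike}
Fix a continuous function $f$ and a small $\kappa>0$ with $\lambda_0-2\kappa>\lc$. Let $\chi$ be Lipschitz and non-increasing, equal to $1$ on $[0,\lambda_0-2\kappa]$ and to $0$ on $[\lambda_0-\kappa,\lambda_0]$. On $\cX$, define
\[
\psi(X):=\EE_X\big[\big(\chi(\lambda(1))-\chi(\lambda(0))\big)f(\lambda(\infty))\big].
\]
Then $|\psi(\xi,\lambda)|\le C\xi$, and $\psi$ vanishes both near $(0,\lambda_0)$ and where $\lambda\le\lambda_0-2\kappa$. By Lemma \ref{lem:end}, $\psi$ is continuous at regular states. Telescoping $\chi$, and then using the Markov property and the change of measure, we obtain
\begin{equation}\label{eq:telescope}
\xi_0^{-\vartheta/2}\,\EE[(\chi f)(\lambda(\infty))]=\sum_{t\ge0}\EE_\QQ\big[\bar\xi(t)^{-\vartheta/2}\psi(X(t))\big].
\end{equation}
We split the right-hand side according to the events $\{\log\bar\xi(t)\in[l,l+1)\}$, $l\in\mathbb Z$.

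\step{3. A Summable Bound}
Fix $\delta>0$ small, depending on $\kappa$. Let $N$ be the largest $k\in\{0,\dots,t\}$ with $\bar\xi(t-k)>\delta e^{-\gamma_0k}$. If there is no such $k$, then $X(t)$ is within $C\delta$ of $(0,\lambda_0)$ by Lemma \ref{lem:entrance}i), and $\psi(X(t))=0$. Otherwise, the same lemma gives $\xi(t-N)/\bar\xi(t-N)\in[\frac12,2]$.

If $\psi(X(t))\ne0$, then $\lambda(t)>\lambda_0-2\kappa$, which forces $\xi(s)\le C\kappa$ for all $s<t$. Each multiplier used so far is then within a factor $e^{C_1\kappa}$ of the corresponding $b_i$, where $C_1$ does not depend on $\kappa$. Hence $|\log(\xi(t)/\bar\xi(t))|\le1+C_1\kappa N$. Since $|\psi|\le C\xi$ and $\xi$ is bounded,
\[
|\psi(X(t))|\le C\min\big(\bar\xi(t),\bar\xi(t)^{-\theta-1}\big)\,e^{C_1(\theta+1)\kappa N}.
\]
If $\log\bar\xi(t)\in[l,l+1)$ and $N=k$, then the history $\omega^t$ satisfies $b^{(k)}<\delta^{-1}e^{l+1}e^{\gamma_0k}$. By \eqref{eq:renewal} and \eqref{eq:history}, the $l$-th part of \eqref{eq:telescope} is therefore at most
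\[
Ce^{-l\vartheta/2}\min\big(e^l,e^{-(\theta+1)l}\big)\,e^{l\theta}\sum_{k\ge0}\big(e^{C_1(\theta+1)\kappa}\rho_0\big)^k
\]
in absolute value. For small $\kappa$, the series converges. The bound does not depend on $\xi_0$, and it is summable over $l\in\mathbb Z$ because $\theta>\vartheta/2-1$.

\step{4. Passage to the Limit}
Fix $l$. We claim that, as $\xi_0\to0$, the finite measures
\[
\sum_t\QQ\big((\bar\xi(t),X(t))\in\cdot\,,\ \log\bar\xi(t)\in[l,l+1)\big)
\]
converge weakly. The limit is the image of $\hat G^{-1}\zeta^{-1}d\zeta\,\QQ(d\omega)$, restricted to $\zeta\in[e^l,e^{l+1})$, under the map $(\zeta,\omega)\mapsto(\zeta,\Psi(\zeta,\omega))$.

Indeed, for fixed $k$ and small $\xi_0$, only times $t\ge k$ contribute. If $X(t)$ is replaced by $\Psi_k(\bar\xi(t),\omega^t)$ and $\Psi$ by $\Psi_k$, the claim follows from \eqref{eq:renewal} and Blackwell's theorem. By \eqref{eq:renewal} and \eqref{eq:history}, the histories with $b^{(j)}<e^{\gamma_0j}/L$ for some $j$ have mass at most $CL^{-\theta}$, uniformly in $\xi_0$ and also under the limiting measure. On the other histories, for $L\ge e^{l+1}$, the replacement moves the state by at most $C_Le^{-\gamma_0k/2}$, by Lemma \ref{lem:entrance}ii). Letting $k\to\infty$ and then $L\to\infty$ proves the claim.

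Since $\cX$ is closed, $\Psi(\zeta,\omega)\in\cX$ for almost every $(\zeta,\omega)$ with $\zeta>0$. Almost all of these states are regular. To see this, compose $\Psi(\cdot,\omega)$ with any finite sequence of the maps $T_i$, and then with $\xi(\lambda^2-4\xi)$. The result is an entire function of $\zeta$. By \eqref{eq:germ}, its derivative at $0$ is $\lambda_0^2$ times a product of the $b_i$, which is non-zero. It therefore has only countably many zeros, and there are countably many such sequences.

Thus $\psi$ is continuous almost everywhere for the limiting measure. With Step 3 and dominated convergence, \eqref{eq:telescope} yields
\begin{equation}\label{eq:nu}
\lim_{\xi_0\to0}\xi_0^{-\vartheta/2}\,\EE[(\chi f)(\lambda(\infty))]=\frac1{\hat G}\int_0^\infty\EE_\QQ\big[\psi(\Psi(\zeta,\omega))\big]\frac{d\zeta}{\zeta^{1+\vartheta/2}}=:\int f\,d\nu_\kappa .
\end{equation}

\step{5. Properties of the Limit}
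By the definition of $\psi$, the finite measure $\nu_\kappa$ is a mixture of laws of $\lambda(\infty)$ started from regular states. By Lemma \ref{lem:end}, it has no atoms, it is carried by $\{G<0\}$, and it charges $[0,\lc)$ unless it is zero. For $\lambda\le\lambda_0-2\kappa$, the weak convergence \eqref{eq:nu} now gives
\[
\xi_0^{-\vartheta/2}\,\PP(\lambda(\infty)\le\lambda)\to\nu_\kappa([0,\lambda]).
\]
So the restrictions of the $\nu_\kappa$ to $[0,\lambda_0-2\kappa]$ are consistent as $\kappa\downarrow0$, and they define $\nu$.

In the deflationary case, Theorem \ref{thm:curv} shows that $\nu_\kappa\ne0$ for small $\kappa$. It also gives the stated behaviour of $\nu$ near $\lambda_0$. In the inflationary case, take $C_1\kappa<\hat G$. On $\{\lambda(\infty)>\lambda_0-2\kappa\}$, the bound on the multipliers from Step 3 and the law of large numbers would force $\xi(t)\to\infty$. Hence $\lambda(\infty)\le\lambda_0-2\kappa$ almost surely, and $\nu=\nu_\kappa$ is a probability measure.
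\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:net}}\label{app}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $X\approx X'$ if $|X-X'|\le n^{-\epsilon}$ w.o.p.\ for some $\epsilon>0$. On $\RR^n$, put $\langle u,v\rangle_n=\langle u,v\rangle/n$, with norm $\|\cdot\|_n$.

We use two standard facts. First, a standard Gaussian matrix with $O(n)$ rows and columns has operator norm at most $C\sqrt n$ w.o.p. Second, consider an average of $n$ conditionally independent variables whose conditional moments of each order are uniformly bounded. By the Marcinkiewicz--Zygmund and Markov inequalities, it is $\approx$ its conditional mean.

The assumptions on $\varphi$ imply that, for $0<s\le1$,
\begin{equation}\label{eq:kink}
|\varphi'(u)-\varphi'(u')|\le C\one(\dist(u,\cK)\le s)+C\min(1,|u-u'|/s).
\end{equation}
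The backward pass is given by $u_i^H=a$, $v_i^l=\varphi'(g_i^l)\odot u_i^l$ and $u_i^l=n^{-1/2}(W^{l+1})^\top v_i^{l+1}$, where $\odot$ is the entrywise product. The blocks of $J$ are
\begin{equation}\label{eq:blocks}
\nabla_{W^1}F_i=\frac{v_i^1x_i^\top}{\sqrt n},\qquad\nabla_{W^l}F_i=\frac{v_i^l\varphi(g_i^{l-1})^\top}n\quad(l\ge2),\qquad\nabla_aF_i=\frac{\varphi(g_i^H)}{\sqrt n}.
\end{equation}
Unless stated otherwise, all quantities are evaluated at $\Theta(0)$.

\step{1. The Forward Pass}
Put $\hat\Sigma^1=\Sigma^1$ and $\hat\Sigma^{l+1}_{ij}=\langle\varphi(g_i^l),\varphi(g_j^l)\rangle_n$. Given the earlier layers, the $n$ vectors $(g^l_{i,k})_{i\le m}$, $k\le n$, are i.i.d.\ with law $N(0,\hat\Sigma^l)$. Each $\Sigma^l$ has positive diagonal, because $x_i\neq0$ and $\varphi\not\equiv0$.

Using matrix square roots, we can couple $N(0,\Sigma^l)$ and $N(0,\hat\Sigma^l)$ at $L^2$ distance at most $C\|\Sigma^l-\hat\Sigma^l\|^{1/2}$. By \eqref{eq:kink}, the expectations defining $\Sigma^{l+1}$ and $\dot\Sigma^l$ are therefore H\"older continuous in the covariance at $\Sigma^l$. Induction on $l$ gives
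\begin{equation}\label{eq:forward}
\hat\Sigma^{l+1}\approx\Sigma^{l+1},\qquad\langle\varphi'(g_i^l),\varphi'(g_j^l)\rangle_n\approx\dot\Sigma^l_{ij}.
\end{equation}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the entries of $g_i^l$ is w.o.p.\ uniformly within $n^{-1/3}$ of that of $N(0,\hat\Sigma^l_{ii})$. So w.o.p., for all $s>0$,
\begin{equation}\label{eq:DKW}
n^{-1}\#\{k:\dist(g^l_{i,k},\cK)\le s\}\le C(s+n^{-1/3}).
\end{equation}

\step{2. The Backward Pass}
We show by downward induction on $l$ that
\begin{equation}\label{eq:backward}
\langle v_i^l,v_j^l\rangle_n\approx\prod_{k=l}^H\dot\Sigma^k_{ij},\qquad\frac1n\sum_{k\le n}|u^l_{i,k}|^4\le C\quad\text{w.o.p.}
\end{equation}
For $l=H$, this follows from \eqref{eq:forward}, since $a$ is independent of the hidden layers.

For $l<H$, let $P$ be the orthogonal projection onto the span of the $\varphi(g_i^l)$, $i\le m$. Let $W'$ be an independent copy of $W^{l+1}$, and put $\widetilde W=W^{l+1}(I-P)+W'P$. This is a standard Gaussian matrix. It is independent of $W^{l+1}P$ and all the other layers jointly, and these determine the vectors $g_i^l$ and $v_i^{l+1}$. We decompose
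\[
u_i^l=n^{-1/2}\widetilde W^\top v_i^{l+1}+n^{-1/2}P(W^{l+1}-W')^\top v_i^{l+1}.
\]
The second term is the image of $a$ under a matrix which is independent of $a$, has rank at most $m$, and has bounded norm w.o.p. Its Euclidean norm is therefore at most $n^{1/4}$ w.o.p., which affects neither claim in \eqref{eq:backward}. Conditionally, the $n$ coordinates of the first term are i.i.d.\ centred Gaussian vectors, indexed by $i$, with covariance $\langle v_i^{l+1},v_j^{l+1}\rangle_n$. This gives the fourth moment bound, and also
\[
\langle v_i^l,v_j^l\rangle_n\approx\langle\varphi'(g_i^l),\varphi'(g_j^l)\rangle_n\,\langle v_i^{l+1},v_j^{l+1}\rangle_n,
\]
which completes the induction.

Let $\cG_n$ be the event on which the operator norm bounds for $\Theta(0)$ and the estimates \eqref{eq:forward}--\eqref{eq:backward} hold. It depends only on $\Theta(0)$. By \eqref{eq:blocks}, on $\cG_n$ the contribution of each layer to $JJ^\top$ is within $Cn^{-\epsilon}$ of its summand in \eqref{eq:NTK}, for some $\epsilon>0$.

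\step{3. Perturbation of the Parameters}
Work on $\cG_n$. Let $|\Theta-\Theta(0)|\le\delta\sqrt n$, and mark quantities evaluated at $\Theta$ with a bar. The operator norm bounds give $\|\bar g_i^l-g_i^l\|_n\le C\delta$, by induction on $l$. Apply \eqref{eq:kink} and \eqref{eq:DKW} with $s=\delta^{2/3}\ge n^{-1/3}$ to get
\[
\frac1n\sum_k|\varphi'(\bar g^l_{i,k})-\varphi'(g^l_{i,k})|^4\le C(s+\delta^2/s^2)\le C\delta^{2/3}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:backward},
\[
\|\bar v_i^l-v_i^l\|_n\le C\|\bar u_i^l-u_i^l\|_n+C\delta^{1/6}.
\]
Also $\|\bar u_i^H-u_i^H\|_n\le\delta$, and $\|\bar u_i^l-u_i^l\|_n\le C\delta+C\|\bar v_i^{l+1}-v_i^{l+1}\|_n$ for $l<H$. By downward induction and \eqref{eq:blocks}, each block of $J$ changes by at most $C\delta^{1/6}$. Since $n^{-\epsilon}\le\delta^{2\epsilon}$, part i) holds with $\alpha=\min(\frac16,2\epsilon)$.

\step{4. The Chain Rule and the Range}
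Along a segment in parameter space, each preactivation $g(s)$ is Lipschitz. Its derivative vanishes almost everywhere on $g^{-1}(\cK)$, and so does that of $\varphi\circ g$. Hence $(\varphi\circ g)'=\varphi'(g)g'$ almost everywhere, whatever values $\varphi'$ takes on $\cK$. This gives the integral formula in ii).

Let $V_l=\ran\Sigma^l$. Since $N(0,\Sigma^l)$ has support $V_l$ and $\varphi$ is continuous, $V_{l+1}$ is the span of $\{\varphi(u):u\in V_l\}$. By induction, for every $\Theta$ and every neuron $k$, the vector $(g^l_{i,k})_{i\le m}$ lies in $V_l$. Thus $F(\Theta)\in V_{H+1}$.

The summands of \eqref{eq:NTK} are positive semidefinite by the Schur product theorem, so $V_{H+1}\subset V$. Conversely, with probability tending to one, no preactivation at $\Theta(0)$ lies in $\cK$. Then $J(\Theta(0))$ is the derivative of $F$, and its range lies in $V_{H+1}$. Since $JJ^\top\approx K$, we get $V\subset V_{H+1}$. This proves ii).

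Finally, given the hidden layers, $F(\Theta(0))$ has law $N(0,\hat\Sigma^{H+1})$. Part iii) follows from \eqref{eq:forward} and $V_{H+1}=V$. \qed

\end{document}
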